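# Discovering Approximate Functional Dependencies without Contingency Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for discovering approximate functional dependencies build one contingency table per candidate. Scoring $M$ candidates on $n$ rows therefore takes time $Mn$ in the worst case. We show that this product can be replaced by a sum. For any table with $d$ columns, whatever their domain sizes, we compute the entropies of all column sets up to a given size, each within $\varepsilon$, in time $(M+n)\,\mathrm{poly}(d)/\varepsilon^2$ up to logarithmic factors. The same holds for smoothed and for permutation-corrected mutual information, which yields an approximation scheme for top-$K$ dependency discovery. On binary tables, the amortized time per candidate is polylogarithmic for every downward closed search space and fixed accuracy. Under the Strong Exponential Time Hypothesis, the exponent of $M$ is optimal, and exact evaluation does require time $(Mn)^{1-o(1)}$.

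**CCS CONCEPTS** • Information systems → Data mining.

**KEYWORDS** functional dependencies, entropy, randomized algorithms, fine-grained complexity

## 1 INTRODUCTION

Approximate functional dependency discovery asks which sets of columns of a table best determine a target column $Y$. Empirical mutual information favors large sets, so it is corrected by a penalty [13, 18], by its mean under permutations [10], or by Laplace smoothing. The last option is the smoothed mutual information (SMI) of Pennerath, Mandros and Vreeken [16].

Whichever score is used, the running time is the number $M$ of candidates times the cost of scoring one. Bounding functions reduce the first factor [10, 11, 16]. The second comes from extracting counts, which Pennerath et al. identify as the bottleneck of their method. Partition refinement [8], AD-trees [12] and FP-trees [15] speed up this step. In the worst case they still pay for every non-empty cell, and a sparse contingency table has about as many such cells as there are rows. The recent top-$K$ algorithm of Wan and Han [20] likewise takes time $O(Mn)$ before pruning.

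Subsampling rows helps when contingency tables are small [21], but not in the sparse regime for which corrected scores were designed. Estimating one entropy over $N$ cells takes $\Omega(N/\log N)$ samples [19]. Estimating the fraction of distinct values in one column, within a small constant, takes $n^{1-o(1)}$ queries [17]. One candidate can thus cost nearly a full pass over the data, even when approximation is allowed.

In this paper we show that this cost need only be paid once for the whole search space. For the family of all $2^d$ sets this is easy: a subset-sum transform gives the size of the cell of a sampled row in every contingency table. That transform costs $2^d$, however, and the search spaces of dependency discovery, which limit the size or the domain size of a set, are far smaller. To our knowledge, no bound of the form $M+n$ was known for them.

Our algorithm samples a row and searches for rows that agree with it. The search is shared between candidates and cut off at prescribed budgets. Estimating a single entropy from a sampled item is due to earlier work, notably that of Acharya et al. [2] and of Aliakbarpour et al. [3], whose waiting-time estimator we use. Filtering lists of rows along a search tree is standard in itemset mining [22]. What is new is the choice of budgets and the proof that they suffice on every table. That proof combines a pointwise form of Shearer's inequality [5] with the cycle lemma [6]. Entropy inequalities have previously guided the design of join algorithms [1].

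Our contributions are the following. We (1) approximate all entropies in a search space in time $(M+n)\,\mathrm{poly}(d)/\varepsilon^2$, up to logarithmic factors, (2) obtain sharper bounds for binary tables and for sets of constant size, (3) derive an approximation scheme for the discovery problem of [16], and (4) show that, under the Strong Exponential Time Hypothesis, neither the term $M$ nor the approximation can be removed. All proofs are in the appendix.

## 2 CELL STATISTICS

We first write the scores as averages over rows, and then state the computational problems.

### 2.1 Notation and basic notions

A table has $n$ rows and columns $1,\dots,d$. For a set $S$ of columns, $N_S$ is the product of their domain sizes. For a row $x$, we write $x_S$ for its restriction to $S$. The rows that agree with $x$ on $S$ form its *cell*. We denote the size of this cell by $c_S(x)$ and put $P(x_S)=c_S(x)/n$. Logarithms are natural, and $\widehat H(S)$ is the entropy of the distribution $P(x_S)$.

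A search space is a downward closed family $\mathcal F$ of column sets. It has $M$ members, the largest of size $k$, so $k\le\log_2M$. It is a *knapsack family* if
$$\mathcal F=\Big\{S:\sum_{j\in S}w_j\le1\Big\}$$
for given weights $w_j\ge0$. A limit on $|S|$ and a limit on $N_S$ both define knapsack families.

We charge unit time for reading an entry, drawing a random row, and evaluating an arithmetic operation or a standard function. The notation $\tilde O$ hides powers of $\log(ndM/(\varepsilon\delta))$, where $\varepsilon\in(0,1)$ is the accuracy and $\delta$ is the failure probability.

### 2.2 Scores as averages over rows

A *cell statistic* of $S$ is a quantity
$$\Phi_f(S)=\frac1n\sum_{\text{rows }x}f(c_S(x)),\qquad\text{where}\quad|f(c)-f(c')|\le\Big|\log\frac c{c'}\Big|\ \text{ on }[1,n].\tag{1}$$
The choice $f(c)=\log(n/c)$ gives $\widehat H(S)$. The choice $f(c)=1/c$ gives the fraction of distinct values.

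Following [16], let $\tilde H^{(a)}(S)$ be the entropy obtained after adding a pseudocount $a$ to each of the $N_S$ cells. The SMI of $S$ is
$$\tilde I^{(\alpha)}(S;Y)=\tilde H^{(N_Y\alpha)}(S)+\tilde H^{(N_S\alpha)}(\{Y\})-\tilde H^{(\alpha)}(S\cup\{Y\}).\tag{2}$$
The score of [10] instead subtracts from empirical mutual information its mean $m_0(S)$ under random permutations of column $Y$. Both corrections are given by cell statistics.

**Property 1.** *Let $f_a(c)=\big((c+a)\log(c+a)-a\log a\big)/c$. Let $e(c)$ be the expected empirical entropy of $c$ entries of column $Y$ drawn without replacement, interpolated linearly in $\log c$. Both functions satisfy the condition in Eq. 1, and*
$$\tilde H^{(a)}(S)=\log(n+aN_S)-\frac{N_S\,a\log a+n\,\Phi_{f_a}(S)}{n+aN_S},\qquad m_0(S)=\widehat H(\{Y\})-\Phi_e(S).$$

Smoothing also makes sets with large domains negligible.

**Property 2.** *For $\alpha>0$, we have $0\le\tilde I^{(\alpha)}(S;Y)\le n/(\alpha N_S)$.*

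### 2.3 Problem statement

The first problem is that of [16], with an additive tolerance.

**Problem 1 (Approximate top-$K$ discovery).** *Let $s_1\ge s_2\ge\cdots$ be the SMI scores of all sets of descriptive columns. Find distinct sets $S_1,\dots,S_K$ such that $\tilde I^{(\alpha)}(S_i;Y)\ge s_i-2\varepsilon$ for every $i$.*

Properties 1 and 2 will reduce it to the following problem.

**Problem 2 (Batch evaluation).** *Given a table, a search space $\mathcal F$, and $O(M)$ cell statistics of members of $\mathcal F$, estimate all of them within $\varepsilon$, with probability at least $1-\delta$.*

## 3 ALGORITHM

In this section we solve Problem 2 without building the contingency tables.

### 3.1 Introduction

Draw a uniformly random row $x$, the *pivot*. Then draw a *stream* $r_1,r_2,\dots$ of independent uniformly random rows. Let $\Sigma_S$ be the increasing sequence of positions $i$ at which $r_i$ agrees with $x$ on $S$. If $W_t$ is the $t$-th entry of $\Sigma_S$, then $nt/W_t$ estimates $c_S(x)$. By Eq. 1, it is therefore enough to find the first few entries of each $\Sigma_S$ for a few pivots.

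A separate search for each $S$ takes about $n/c_S(x)$ steps per entry. If we search within $\Sigma_A$ for some $A\subset S$, this drops to $c_A(x)/c_S(x)$. A search tree can then keep long lists at its few shallow nodes and short lists at its many deep nodes, provided that cells shrink fast enough along its branches.

This proviso fails for a fixed order of the columns, since the informative ones may come last. We will show that, for a random pivot, it holds in one of the $d$ rotations of that order.

### 3.2 Plans and probes

A *plan* is a rooted tree in which every non-root node $v$ has a column $\mathrm{col}(v)$ and a *budget* $B(v)\ge1$. Columns along a path are distinct, and $S(v)$ is the set of columns on the path to $v$. The *cost* of the plan is $\Gamma=\sum_vB(v)$. For an integer $b\ge1$, we run the plan as follows.

> **Probe$(x,b)$**
> 1. Draw the first $\lceil b\max_vB(v)\rceil$ rows of a stream. The list of the root consists of all their positions.
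> 2. Visit the other nodes from the top down. At $v$, read the first $\lceil bB(v)\rceil$ entries of the parent's list, or all of them if there are fewer. The list of $v$ keeps those whose row agrees with $x$ on $\mathrm{col}(v)$.
> 3. For each $S$, return the longest list among the nodes with $S(v)=S$, cut to at most $b$ entries. Call its length $\tau(S)$.

A probe takes time $O(b\Gamma)$. By induction, the list of $v$ is an initial segment of $\Sigma_{S(v)}$. The only danger is that it is too short. We call the plan *safe* for $S$ if
$$\Pr\big(\tau(S)<t\big)\le\frac{k^2t}b\qquad\text{for all integers }1\le t\le b,\tag{3}$$
where the probability is over the pivot and the stream.

A *path for $S$* is a path $v_1,\dots,v_s$ that starts at a child of the root and has $S(v_s)=S$. We write $A_i$ for the set of columns of $v_1,\dots,v_{i-1}$.

**Property 3.** *For every pivot $x$, every path for $S$ and all $1\le t\le b$,*
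$$\Pr\big(\tau(S)<t\mid x\big)\le\frac tb\sum_{i=1}^s\frac{P(x_{A_i})}{P(x_S)\,B(v_i)}.$$

### 3.3 Local bound

We now determine which budgets a single set $S$ needs. For $j\in S$, define
$$\pi_j=\frac{P(x_{S\cap[1,j]})}{P(x_{S\cap[1,j-1]})},\qquad\text{so that}\qquad\prod_{j\in S}\pi_j=P(x_S)\ge\frac1n.\tag{4}$$
The number $\pi_j$ is the factor by which column $j$ shrinks the pivot's cell when $S$ is read in increasing order. On average over the pivot, these factors also control every other order.

**Property 4.** *For each fixed $A\subseteq S$, the ratio $G_A=P(x_A)\big/\prod_{j\in A}\pi_j$ satisfies $\mathbb E\,G_A\le1$.*

Combining the last two properties gives a sufficient condition for safety.

**Property 5.** *Suppose that, for every pivot, the plan contains a path for $S$ that lists $S$ in a rotation of its increasing order and satisfies*
$$B(v_i)\ge\prod_{j\in S\setminus A_i}\frac1{\pi_j}\qquad\text{for all }i.\tag{5}$$
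*Then the plan is safe for $S$.*

The path may depend on the pivot. The algorithm never computes the $\pi_j$ or identifies this path, because it runs all paths and keeps the longest list. The existence of the path will follow from this form of the cycle lemma.

**Property 6.** *Let $(u_j)_{j\le m}$ and $(a_j)_{j\le m}$ be nonnegative sequences, each with sum at most $\Lambda$. Then $(1,\dots,m)$ has a rotation in which every initial segment $I$ satisfies*
$$\sum_{j\in I}a_j+\sum_{j\notin I}u_j\le\Lambda.$$

### 3.4 Global bound

It remains to satisfy Eq. 5 for all members of a knapsack family at a small total cost. We distribute the budget according to a product distribution on column sets. Given $p_j\in(0,1)$, let $\mu_j(S)=p_j$ if $j\in S$ and $\mu_j(S)=1-p_j$ otherwise.

**Property 7.** *For every knapsack family, we can compute $p_1,\dots,p_d$ in time $O(d^2)$ such that $\prod_j\mu_j(S)\ge1/(11dM)$ for all $S\in\mathcal F$.*

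Put $T=\max(n,11dM)$. For each of the $d$ rotations of $(1,\dots,d)$, the *rotation plan* contains one node $v$ per non-empty $U\in\mathcal F$. Its column is the last element of $U$ in that rotation. Its parent is the node of $U\setminus\{\mathrm{col}(v)\}$ in the same rotation, or the root if this set is empty. Its budget is
$$B(v)=T\prod_{j\text{ before }\mathrm{col}(v)}\mu_j(U).\tag{6}$$
The product runs over all columns that precede $\mathrm{col}(v)$ in the rotation, whether or not they belong to $U$.

By Property 7, $B(v)\ge1$. For a fixed rotation and a fixed last column, the products in Eq. 6 are probabilities of disjoint events. The corresponding budgets thus sum to at most $T$, and the plan costs at most $d^2T$.

**Property 8.** *The rotation plan is safe for every non-empty $S\in\mathcal F$.*

### 3.5 From probes to scores

A probe estimates $c_S(x)$ by $\hat c=\max(1,n\tau/W_\tau)$, where $\tau=\tau(S)$, and by $\hat c=1$ if $\tau=0$. For a safe plan, $f(\hat c)$ has mean squared error $\tilde O(1/b)$. We combine many probes with small $b$ and few with large $b$, as in multilevel Monte Carlo [7]. A related bucketing idea is used in [3].

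**Theorem 3.1.** *Given a plan of cost $\Gamma$ that is safe for every non-empty member of $\mathcal F$, Problem 2 can be solved in time $\tilde O(\Gamma/\varepsilon^2)$.*

The rotation plan and two simpler plans now give our main result.

**Theorem 3.2.** *Problem 2 can be solved in time*

* *(a) $\tilde O\big(d^2(dM+n)/\varepsilon^2\big)$ for every table and every knapsack family;*
* *(b) $\tilde O(M/\varepsilon^2)$ for every binary table and every downward closed family, given as a list;*
* *(c) $\tilde O\big((nd+d^kn^{1/k})/\varepsilon^2\big)$ for every table and all sets of size at most $k$, for fixed $k$.*

Parts (a) and (c) make no assumption on the data or the domain sizes. Part (b) covers any search space left by pruning rules that discard a set together with its supersets. Part (c) gives, for example, all pairwise mutual informations in time $\tilde O((nd+d^2\sqrt n)/\varepsilon^2)$.

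## 4 DEPENDENCY DISCOVERY

We return to Problem 1, and then ask how far our bounds could be improved.

### 4.1 Approximation scheme

Call a set $S$ of descriptive columns a *candidate* if $N_S\le n/(\alpha\varepsilon)$. By Property 2, every other set scores less than $\varepsilon$.

**Theorem 4.1.** *Let $M$ be the number of candidates and let $K\le M$. With probability $1-\delta$, Problem 1 can be solved in time $\tilde O\big(d^2(dM+n)/\varepsilon^2\big)$. If $s_K\ge\varepsilon$, the exact top-$K$ sets can be found in additional time $\tilde O(nM')$, where $M'$ is the number of candidates that score at least $s_K-4\varepsilon$.*

Thus an exact search needs contingency tables only for the near-optimal sets. The method also covers the other scores compared in [16].

**Theorem 4.2.** *On any knapsack family, empirical mutual information and its $\chi^2$, MDL and permutation corrections [10, 13, 18] can all be estimated within $\varepsilon$, with probability $1-\delta$, in the time of Theorem 3.2(a).*

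### 4.2 Problem complexity

A term $n^{1-o(1)}$ is unavoidable in Problem 2, already for one statistic [17]. For the other parameters we assume the randomized Strong Exponential Time Hypothesis (SETH). By the sparsification lemma [9], it can be stated as follows. For every $\eta>0$ there are integers $w$ and $C$ such that no randomized algorithm decides satisfiability of $w$-CNF formulas with $\nu$ variables and at most $C\nu$ clauses in time $O(2^{(1-\eta)\nu})$.

Both of our reductions use the block encoding of Pătraşcu and Williams [14]. The first shows that no bounding function or search strategy lowers the exponent of $M$ in the worst case.

**Theorem 4.3.** *Assume SETH and fix $\alpha,\gamma>0$. Problem 1 cannot be solved in time $M^{1-\gamma}\,\mathrm{poly}(n,d,1/\varepsilon)$, where $M$ is the number of candidates. This holds even for binary tables and $K=1$.*

The second shows that approximation is needed to turn the product into a sum.

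**Theorem 4.4.** *Assume SETH and fix $\gamma>0$. Given a table and $k$, the entropies of the $M$ sets of size at most $k$ cannot be estimated within $\varepsilon$ in time $(M+n)\,\varepsilon^{-1+\gamma}\,\mathrm{poly}(d)$, nor in time $(Mn)^{1-\gamma}\,\mathrm{poly}(d,\log(1/\varepsilon))$.*

## 5 CONCLUSION

We showed that the candidates in a dependency search can share the cost of reading the data. With an additive tolerance, the worst-case time falls from rows times candidates to rows plus candidates, up to a factor polynomial in $d$ and $1/\varepsilon$. Under SETH, this saving is impossible for exact evaluation, and the remaining dependence on the number of candidates is optimal.

These are asymptotic results. We have not implemented the algorithm, and we do not claim that it beats FP-trees on small benchmarks. The best exponent of $1/\varepsilon$ remains open between 1 and 2. It is also open whether Theorem 3.2(a) extends to all downward closed families.

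## REFERENCES

[1] M. Abo Khamis, H. Q. Ngo, and D. Suciu. 2017. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS*.

[2] J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. 2019. Estimating entropy of distributions in constant space. In *NeurIPS*.

[3] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. 2022. Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804.

[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] F. Chung, R. Graham, P. Frankl, and J. Shearer. 1986. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.

[6] A. Dvoretzky and T. Motzkin. 1947. A problem of arrangements. *Duke Math. J.* 14.

[7] M. Giles. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

[8] Y. Huhtala, J. Kärkkäinen, P. Porkka, and H. Toivonen. 1999. TANE: An efficient algorithm for discovering functional and approximate dependencies. *Computer J.* 42.

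[9] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

[10] P. Mandros, M. Boley, and J. Vreeken. 2017. Discovering reliable approximate functional dependencies. In *KDD*.

[11] P. Mandros, M. Boley, and J. Vreeken. 2018. Discovering reliable dependencies from data: Hardness and improved algorithms. In *ICDM*.

[12] A. Moore and M. S. Lee. 1998. Cached sufficient statistics for efficient machine learning with large datasets. *J. Artif. Intell. Res.* 8.

[13] X. V. Nguyen, J. Chan, and J. Bailey. 2014. Reconsidering mutual information based feature selection: A statistical significance view. In *AAAI*.

[14] M. Pătraşcu and R. Williams. 2010. On the possibility of faster SAT algorithms. In *SODA*.

[15] F. Pennerath. 2018. An efficient algorithm for computing entropic measures of feature subsets. In *ECML-PKDD*.

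[16] F. Pennerath, P. Mandros, and J. Vreeken. 2020. Discovering approximate functional dependencies using smoothed mutual information. In *KDD*.

[17] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.

[18] J. Suzuki. 1993. A construction of Bayesian networks from databases based on an MDL principle. In *UAI*.

[19] G. Valiant and P. Valiant. 2011. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

[20] X. Wan and X. Han. 2026. Top-k approximate functional dependency discovery. arXiv:2605.24925.

[21] C. Wang and B. Ding. 2019. Fast approximation of empirical entropy via subsampling. In *KDD*.

[22] M. Zaki. 2000. Scalable algorithms for association mining. *IEEE Trans. Knowl. Data Eng.* 12.

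## 6 APPENDIX

### 6.1 Proofs for Section 2

**6.1.1 Proof of Property 1.** Summing over all $N_S$ cells, with counts $c$, we have
$$\tilde H^{(a)}(S)=\log(n+aN_S)-\frac{\sum(c+a)\log(c+a)}{n+aN_S}.$$
Each summand is $a\log a+cf_a(c)$, where the second term is zero for an empty cell. This gives the first formula. Moreover $f_a(c)=\int_0^1(1+\log(a+sc))\,ds$, so $0\le cf_a'(c)\le1$, which implies the condition in Eq. 1.

Under a random permutation of column $Y$, a cell of size $c$ receives $c$ entries drawn without replacement. This gives the second formula. The empirical distribution of $c+1$ draws is the mean of its $c+1$ leave-one-out versions, so $e(c+1)\ge e(c)$ by concavity of entropy. By exchangeability,
$$e(c)=\log c-\mathbb E\log(1+L_c),$$
where $L_c$ counts the draws among $2,\dots,c$ that equal the first. Since $L_c$ is nondecreasing in $c$, we get $0\le e(c+1)-e(c)\le\log\frac{c+1}c$. □

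**6.1.2 Proof of Property 2.** The smoothed joint distribution mixes the empirical one, with weight $\lambda=n/(n+\alpha N_SN_Y)$, and the uniform one. Conditional entropy is concave in the joint distribution. The smoothed conditional entropy of $Y$ is therefore at least $(1-\lambda)\log N_Y$. Hence
$$0\le\tilde I^{(\alpha)}(S;Y)\le\lambda\log N_Y\le n/(\alpha N_S).\qquad\square$$

### 6.2 Proofs for Section 3

**6.2.1 Proof of Property 3.** Fix $x$ and regard the stream as infinite. For $A\subseteq S$, let $C_A$ be the number of entries of $\Sigma_A$ that are at most $W_t$. Each entry of $\Sigma_A$ belongs to $\Sigma_S$ independently with probability $P(x_S)/P(x_A)$. Thus
$$\mathbb E(C_A\mid x)=t\,P(x_A)/P(x_S).$$

Suppose that $C_{A_i}\le bB(v_i)$ for every $i$. Since $C_\emptyset=W_t$, the root list contains $1,\dots,W_t$. Assume that the parent of $v_i$ holds all entries of $\Sigma_{A_i}$ up to $W_t$. These are its first $C_{A_i}$ entries, so $v_i$ reads them all. It then holds all entries of $\Sigma_{S(v_i)}$ up to $W_t$. By induction, $\tau(S)\ge t$.

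Markov's inequality and a union bound over $i$ finish the proof. □

**6.2.2 Proof of Property 4.** View $\pi_j$ as the conditional probability of $x_j$ given $x_{S\cap[1,j-1]}$, set to zero when the condition has probability zero. By Eq. 4,
$$\mathbb E\,G_A\le\sum_{x_A}P(x_A)\sum_{x_{S\setminus A}}\ \prod_{j\in S\setminus A}\pi_j,$$
where the sums range over all value combinations. Fix $x_A$ and let $j$ be the largest element of $S\setminus A$. The only factor of the product that depends on $x_j$ is $\pi_j$, and it sums to at most one over $x_j$. Eliminating the coordinates in decreasing order bounds the inner sum by one. Finally, $\sum_{x_A}P(x_A)=1$. □

**6.2.3 Proof of Property 5.** Fix a pivot and its path. By Eq. 4 and Eq. 5,
$$\frac{P(x_{A_i})}{P(x_S)\,B(v_i)}\le G_{A_i}.$$
The sets $A_i$ are distinct. Each is a proper subset of $S$ that is consecutive in the cyclic order of $S$. The collection $\mathcal A$ of all such subsets, including $\emptyset$, does not depend on the pivot. It has $s(s-1)+1\le k^2$ members. Property 3 gives
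$$\Pr(\tau(S)<t\mid x)\le\frac tb\sum_{A\in\mathcal A}G_A.$$
Averaging over $x$ and applying Property 4 gives Eq. 3. □

**6.2.4 Proof of Property 6.** Increase $u_1$ and $a_1$ until both sums equal $\Lambda$. This only strengthens the claim. The differences $u_j-a_j$ now sum to zero. Start the rotation just after a position where their partial sum is smallest. Every initial segment $I$ then has $\sum_Ia_j\le\sum_Iu_j$. Adding $\sum_{j\notin I}u_j$ to both sides proves the claim. □

**6.2.5 Proof of Property 7.** Write $w(S)=\sum_{j\in S}w_j$. For $\beta\ge0$, put
$$p_j=\frac1{1+e^{\beta w_j}},\qquad Z(\beta)=\prod_j(1+e^{-\beta w_j}).$$
The resulting product distribution is $\mu(S)=e^{-\beta w(S)}/Z(\beta)$. On $\mathcal F$ it is at least $1/(e^\beta Z(\beta))$. We show that $e^\beta Z(\beta)\le4dM$ for some $\beta$.

If $M\ge2^{d-1}$, take $\beta=0$. Otherwise $\mu(\mathcal F)<1/2$ at $\beta=0$, while $\mu(\mathcal F)\to1$ as $\beta\to\infty$. By continuity we may choose $\beta$ with $\mu(\mathcal F)=1/2$. The Efron–Stein inequality [4] bounds the variance of a function of independent variables by the sum of its expected variances in the single coordinates. For the indicator of $\mathcal F$, it gives
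$$\frac14\le\sum_j(1-p_j)\sum_{\substack{A\in\mathcal F\\A\cup\{j\}\notin\mathcal F}}\mu(A\cup\{j\})\le dM\,\frac{e^{-\beta}}{Z(\beta)},$$
because sets outside $\mathcal F$ have weight greater than one.

Since $Z\ge1$, this $\beta$ is at most $\log(4dM)\le3d$. Rounding it up multiplies $e^\beta Z(\beta)$ by at most $e$. The best integer $\beta\in[0,3d]$ therefore achieves $e^\beta Z(\beta)\le4edM\le11dM$. □

**6.2.6 Proof of Property 8.** Fix $S$ and the pivot. Put $u_j=\log(1/\pi_j)$ for $j\in S$ and $u_j=0$ otherwise. Put $a_j=\log(1/\mu_j(S))$. By Eq. 4 and Property 7, both sequences sum to at most $\log T$.

Take the rotation given by Property 6 with $\Lambda=\log T$, and the path for $S$ in that rotation. Let $I$ be the set of columns before $\mathrm{col}(v_i)$. Then $S\cap I=S(v_i)\cap I=A_i$, so
$$\sum_{j\in S\setminus A_i}\log\frac1{\pi_j}=\sum_{j\notin I}u_j\le\log T-\sum_{j\in I}a_j=\log B(v_i).$$
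This is Eq. 5. A rotation of $(1,\dots,d)$ lists $S$ in a rotation of its increasing order, so Property 5 applies. □

**6.2.7 Proof of Theorem 3.1.** Statistics of the empty set are known exactly. Fix a statistic $\Phi_f(S)$ with $S\ne\emptyset$. Write $c=c_S(x)$, and let $Q_b=f(\hat c)$ be the value obtained from Probe$(x,b)$. Both $c$ and $\hat c$ lie in $[1,n]$, so
$$|Q_b-f(c)|\le|\log(\hat c/c)|\le\log n.$$
Below, $C_1,C_2,C_3$ are sufficiently large absolute constants.

*Error of one probe.* Given $x$, the variable $cW_t/n$ is a sum of $t$ independent scaled geometric variables. Each has mean one and exceeds $y$ with probability at most $e^{1-y}$. By Bernstein's inequality [4] and a union bound, with probability at least $1-1/b$,
$$\Big|\frac{cW_t}{nt}-1\Big|\le y_t:=\frac{C_1\log(2b)}{\sqrt t}\qquad\text{for all }t\le b.$$
This event covers every $t$, so it applies to the random index $\tau$ when $\tau\ge1$. If $y_\tau\le1/2$, the error is at most $2y_\tau$, since clipping $\hat c$ at one only reduces it. Otherwise the error is at most $\log n\le2y_\tau\log n$. On this event, including when $\tau=0$, we thus have
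$$(Q_b-f(c))^2\le\frac{C_2\log^2(2b)\log^2(2n)}{\tau+1}.$$
By Eq. 3,
$$\mathbb E\frac1{\tau+1}=\sum_{t\ge1}\frac{\Pr(\tau<t)}{t(t+1)}\le\frac{k^2}b\sum_{t=1}^b\frac1{t+1}+\frac1{b+1}=O\Big(\frac{k^2\log(2b)}b\Big).$$
The complement of the event contributes at most $(\log n)^2/b$. For all $b\le2^J$, it follows that
$$\mathbb E(Q_b-f(c))^2\le\frac Vb,\qquad V=C_3k^2(J+1)^3\log^2(2n).\tag{7}$$
Choose the least $J$ with $2^J\ge16V/\varepsilon^2$. As $k\le\log_2M$, both $J$ and $V$ are $\tilde O(1)$, and $2^J=O(V/\varepsilon^2)$.

*Combining probes.* Let $D_0=Q_1$. For $1\le i\le J$, let $D_i=Q_{2^i}-Q_{2^{i-1}}$, where the two probes share their pivot. Eq. 7 gives $\operatorname{Var}D_i\le6V/2^i$. The same bound holds for $D_0$, whose range has length at most $\log n$.

For each $i$, average
$$R_i=\big\lceil96(J+1)V/(2^i\varepsilon^2)\big\rceil$$
independent copies of $D_i$, with fresh pivots throughout, and add these averages. The sum has variance at most $\varepsilon^2/16$. Its mean is $\mathbb E\,Q_{2^J}$, which by Eq. 7 lies within $\varepsilon/4$ of $\mathbb Ef(c)=\Phi_f(S)$. Its mean squared error is thus at most $\varepsilon^2/8$, so it is $\varepsilon$-accurate with probability at least $7/8$.

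The same probes serve all statistics. Taking medians over $O(\log(M/\delta))$ independent repetitions makes all estimates accurate with probability $1-\delta$.

*Running time.* A safe plan has a node for each non-empty member of $\mathcal F$, so $\Gamma\ge M-1$. Evaluating the statistics after a probe therefore adds only $O(\Gamma)$. One repetition takes time $O(\Gamma\sum_iR_i2^i)=\tilde O(\Gamma/\varepsilon^2)$. □

**6.2.8 Proof of Theorem 3.2.** In each case we give a safe plan and apply Theorem 3.1.

(a) The rotation plan is safe by Property 8 and costs $O(d^2(dM+n))$. Depth-first enumeration builds it in time $\tilde O(d^2M)$.

(b) Use one node per member of $\mathcal F$, whose parent is obtained by deleting its largest column. Let $B(v)$ be twice the number of nodes in the subtree of $v$. Each node lies in at most $k$ such subtrees, so $\Gamma\le2kM$.

On the path for $S$, the subtree of $v_i$ contains $S(v_i)\cup U$ for every $U\subseteq S\setminus S(v_i)$, by downward closure. Hence $B(v_i)\ge2^{|S\setminus A_i|}$. As the columns are binary,
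$$\mathbb E\,\frac{P(x_{A_i})}{P(x_S)}=\sum_{x_S:\,P(x_S)>0}P(x_{A_i})\le2^{|S\setminus A_i|}.$$
Averaging Property 3 over the pivot gives $\Pr(\tau(S)<t)\le kt/b$.

(c) Use one node per sequence of at most $k$ distinct columns, with budget $n^{1-(i-1)/k}$ at depth $i$. The cost is at most
$$\sum_{i=1}^kd^in^{1-(i-1)/k}\le k\,(dn+d^kn^{1/k}),$$
because the terms form a geometric sequence. Apply Property 6 to the elements of $S$, with $u_j=\log(1/\pi_j)$, $a_j=(\log n)/k$ and $\Lambda=\log n$. The resulting rotation satisfies Eq. 5, so the plan is safe by Property 5. □

### 6.3 Proofs for Section 4

**6.3.1 Proof of Theorem 4.1.** If $n/(\alpha\varepsilon)\le1$, every score is at most $\varepsilon$ and we use zero for all estimates. Otherwise give column $j$ the weight $\log N_{\{j\}}/\log(n/(\alpha\varepsilon))$ and give $Y$ the weight zero. This knapsack family has $2M$ members.

By Eq. 2 and Property 1, the SMI of a candidate is a known constant plus three cell statistics, with coefficients of absolute value at most one. Theorem 3.2(a), with accuracy $\varepsilon/3$, estimates all these scores within $\varepsilon$. Replace negative estimates by zero, and implicitly assign zero to all non-candidates. By Property 2, every set now has an $\varepsilon$-accurate estimate.

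The $i$-th largest estimate $\hat s_i$ is then within $\varepsilon$ of $s_i$. The $K$ candidates with the largest estimates therefore solve Problem 1.

If $s_K\ge\varepsilon$, every top-$K$ set is a candidate with estimate at least $\hat s_K-2\varepsilon$. Every such candidate scores at least $s_K-4\varepsilon$. We evaluate these candidates exactly, in time $\tilde O(n)$ each. □

**6.3.2 Proof of Theorem 4.2.** Add $Y$ with weight zero. Empirical mutual information is a signed sum of three entropies. The $\chi^2$ and MDL penalties depend only on $n$, $N_S$ and $N_Y$.

For the permutation correction we use Property 1, which requires values of $e$. The estimator of Sec. 6.2.7 is a median of signed sums of $2J+1$ averages of such values. A uniform error of $\varepsilon/(2J+1)$ in $e$ thus changes it by at most $\varepsilon$. The entropies of all prefixes of a random permutation of column $Y$ take time $\tilde O(n)$ to compute, and are unbiased for $e(1),\dots,e(n)$. By Hoeffding's inequality, averaging over $\tilde O(1/\varepsilon^2)$ permutations gives the required precision with probability $1-\delta$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. □

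**6.3.3 Proof of Theorem 4.3.** We may assume $\gamma<1/2$. Take a $w$-CNF formula with $\nu=ag$ variables and at most $C\nu$ clauses, where $a$ is a large constant. Split the variables into $g$ blocks of size $a$. Create one column for each block and each assignment of that block, so that $d=2^ag$. A set with one column per block *encodes* an assignment.

Create a binary row for each block, indicating its columns. Create another for each clause, indicating the columns whose partial assignment satisfies it. These $L=\Theta(d)$ rows get $Y=0$, and each is repeated $R=d\,2^g$ times. Add $LR$ all-zero rows with $Y=1$. Then $n=2LR=\Theta(d^22^g)$.

The smoothed marginal of $Y$ is uniform, so $\tilde I^{(\alpha)}(S;Y)=\log2-\mathrm{loss}(S)$, where
$$\mathrm{loss}(S)=\frac{\sum_{\text{cells}}\psi(n_0,n_1)}{n+2\alpha2^{|S|}},\qquad\psi(n_0,n_1)=(n_0+n_1+2\alpha)\,h\Big(\frac{n_0+\alpha}{n_0+n_1+2\alpha}\Big).$$
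Here $n_0,n_1$ are the target counts in a cell and $h$ is binary entropy. An empty cell contributes $2\alpha\log2$. A cell with one target value contributes $O(\log n)$. A cell with both values contains at least $R$ rows of each and contributes at least $R$. At most $L+1$ cells are non-empty.

Put $\theta=2^g\cdot2\alpha\log2/n=\Theta(d^{-2})$. There are three cases.

* If $S$ encodes a satisfying assignment, no cell contains both target values. Hence $\mathrm{loss}(S)\le(1+o(1))\theta$.
* Any other $S$ with $|S|\le g$ misses a block or encodes an assignment that falsifies a clause. The all-zero cell then contains both values, so $\mathrm{loss}(S)=\Omega(1/d)$.
* If $|S|>g$, all but an $o(1)$ fraction of the cells are empty. Since $y/(n+y)$ increases with $y$ and $2^g=o(n)$, we get $\mathrm{loss}(S)\ge(2-o(1))\theta$.

For $\varepsilon=d^{-3}$ and large $g$, a solution to Problem 1 therefore encodes a satisfying assignment whenever one exists.

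Candidates have at most $g+O(\log d)$ columns, so $M\le(e2^a)^{g+O(\log d)}$. The assumed algorithm decides satisfiability in time $2^{(1-\gamma)ag+O(g)}\mathrm{poly}(g)$. The constant in $O(g)$ does not depend on $a$, $w$ or $C$. For large $a$ this time is $O(2^{(1-\gamma/2)\nu})$, which contradicts SETH. □

**6.3.4 Proof of Theorem 4.4.** Again assume $\gamma<1/2$. Take a formula with $\nu=2ag$ variables. Encode the first half by columns as in Sec. 6.3.3, and put $k=g$. Let $z$ range over the assignments of the second half. Split the clauses into $m=4Cwa$ nearly equal parts. For large $g$, each part involves at most $g$ variables.

For each $\sigma\subseteq\{1,\dots,m\}$ we build a table. For every $z$, it contains a *central* row with value $z$ in all columns. It also contains one row for every $z$, every $i\in\sigma$, and every assignment $y$ of the first-half variables of part $i$ such that $(y,z)$ satisfies that part. This row has value $z$ in the columns consistent with $y$. In all other columns it has a value that occurs in no other row. Each table has $n\le(1+m2^g)2^{ag}$ rows.

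Let $S$ encode an assignment of the first half. Let $\chi_i(z)\in\{0,1\}$ indicate whether this assignment, together with $z$, satisfies part $i$. The cell of the central row of $z$ has size $1+\sum_{i\in\sigma}\chi_i(z)$. All other non-empty cells are singletons. With $\varphi(u)=(1+u)\log(1+u)$, this gives
$$E_\sigma(S):=n\big(\log n-\widehat H(S)\big)=\sum_z\varphi\Big(\sum_{i\in\sigma}\chi_i(z)\Big).$$

Now take the alternating sum over $\sigma$. If some $\chi_i(z)$ is zero, the terms for $z$ cancel in pairs. Otherwise they add up to the $m$-th finite difference $\Delta$ of $\varphi$ at zero. By the mean value theorem, $\Delta=\varphi^{(m)}(\xi)$ for some $\xi>0$, so $\Delta\ne0$. Therefore
$$\sum_\sigma(-1)^{m-|\sigma|}E_\sigma(S)=\Delta\cdot\#\{z:\text{the assignment encoded by }S\text{ and }z\text{ satisfy the formula}\}.$$
Entropies with accuracy $\varepsilon=\min(1,|\Delta|)/(2^{m+2}n)$ determine these counts by rounding, and hence decide satisfiability.

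The number of tables is constant. Each of $M$, $n$ and $1/\varepsilon$ is at most a constant times $2^{(a+2)g}$. Either of the stated running times thus decides satisfiability in time $2^{(2-\gamma)(a+2)g}\,\mathrm{poly}(g)$. For large $a$ this is $O(2^{(1-\gamma/4)\nu})$, which contradicts SETH. □
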